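# On the Exact Performance Ratio of the Călinescu–Karloff–Rabani Algorithm for Multiway Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiway Cut asks for a cheapest set of edges that separates $k$ given terminals of a graph from one another. Călinescu, Karloff, and Rabani proved a guarantee of $1.5-1/k$ for an algorithm that solves a linear program and cuts out balls of a common radius around the terminals, in index order or in reverse. They left its exact performance ratio open. We show that the ratio is exactly $1.5-1/k$ for every $k\ge4$, even if the best radius is used and the linear program has a unique optimum. For $k=3$ the guarantee is not tight: the ratio lies between $8/7$ and $7/6-1/415$.

We also determine how many orders are needed to get below $1.5$ by a constant, when the orders are fixed in advance and each is tried with its reverse. No list of $\log_2\log_2k$ orders suffices, while for every $\varepsilon>0$ some list of $(1+\varepsilon)\log_2\log_2k+O(1)$ orders does. If all orders are tried, the worst ratio over all $k$ lies between $1.374$ and $1.484$.

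## 1 Introduction

An instance of Multiway Cut is an undirected graph with nonnegative edge costs and $k$ distinguished nodes, the terminals. The task is to delete edges of least total cost so that no two terminals remain connected.

Dahlhaus et al. [8] proved the problem MAX SNP-hard and gave a $(2-2/k)$-approximation algorithm. Călinescu, Karloff, and Rabani [5] introduced a relaxation that embeds the graph in a simplex. Their algorithm, which we call CKR, has ratio at most $1.5-1/k$. Other roundings of this relaxation achieve $12/11$ for $k=3$ [7, 11], and a sequence of papers [11, 4, 14, 2] has reached $1.2787$ for general $k$. Lower bounds on the integrality ratio [10, 1, 3, 6] now stand at $1.2325$ for large $k$. Under the Unique Games Conjecture they are also hardness bounds [12].

The closing paragraph of [5] raises a different question: how bad can the output of CKR itself be? It gives a three-terminal example with ratio $16/15$. Apart from what follows from the general bounds above, we know of no later progress. Cheung, Cunningham, and Tang [7] settled the corresponding question for their own three-terminal algorithm.

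The closest statement about CKR is a remark of Karger et al. [11, Section 2.3], that no scheme with a common radius does better than $1.5$ as $k$ grows. That remark, like the tight examples of Sharma and Vondrák [14], concerns the probability of cutting adversarially placed segments of the simplex. A bad input requires more. Its segments must form an *optimal* solution of the relaxation, and every cut the algorithm tries must be expensive compared with the best *integral* solution.

In this paper we construct such inputs. They show that the ratio of CKR, run with its two published orders, is exactly $1.5-1/k$ for all $k\ge4$ (Theorem 4). Three terminals are an exception: the ratio is at least $8/7$, but strictly less than $7/6$ (Theorems 7 and 13).

We then ask how much is gained by trying more orders, still with a common radius. Suppose that $N$ orders are fixed in advance and each is tried with its reverse. There is a sharp threshold at $\log_2\log_2k$. Up to it, the ratio is at least $1.5-3/k$ (Theorem 5). A suitable list with $N\le(1+\varepsilon)\log_2\log_2k+O(1)$ gives ratio $1.5-\delta$, where $\delta>0$ depends only on $\varepsilon$ (Theorem 12).

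A uniformly random order gives expected ratio at most $132/89<1.484$ (Theorem 9). Thus the barrier of $1.5$ noted in [11] does not apply to optimal solutions. On the other hand, no method of choosing the order and the radius, whatever its running time, guarantees less than $180/131>1.374$ for all $k$ (Theorem 6). Our upper bounds do not compete with [2]. Their role is to show where the lower bounds must stop.

Several tools come from elsewhere. Monotone subsequences, and lexicographic orders with flipped bits, are used in Spencer's work on scrambling orders [15], where the construction is credited to Hajnal. Repeating an example on all small faces of the simplex follows [10, 1], and nonuniform radii follow [11, 4]. Lemma 2 uses the grid of [7, 11] and is in the spirit of the universality results of Průša and Werner [13].

Section 2 defines the algorithms and our building blocks. Section 3 gives the examples, and Section 4 the upper bounds.

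## 2 Preliminaries

The graph is $G=(V,E)$, its costs are $c(e)\ge0$, and its terminals are $1,\dots,k$, where $k\ge3$. The least cost of a multiway cut is $MWC$.

**Notation.** Let $\Delta_k=\{x\in\mathbb R^k: x\ge0,\ \sum_lx_l=1\}$, with vertices $e^1,\dots,e^k$. For vectors with equal coordinate sums put
$$d(x,y)=\tfrac12\|x-y\|_1=\sum_l(x_l-y_l)^+.$$
We write $\log$ for $\log_2$.

**The relaxation.** The program SLP of [5] places each node $u$ at a point $x^u\in\Delta_k$, with terminal $i$ at $e^i$. An edge $e=uv$ has length $d(e)=d(x^u,x^v)$, and a set $F$ of edges has volume $\mathrm{vol}(F)=\sum_{e\in F}c(e)d(e)$. SLP minimizes $\mathrm{vol}(E)$. Its optimal value $Z^*$ is at most $MWC$.

An *$ij$-edge* is one whose endpoints differ in exactly the coordinates $i$ and $j$. An edge is *aligned* if it is an $ij$-edge for some $i,j$, or has length zero. Any edge can be subdivided into a path of aligned edges of the same total length [5, Lemma 3]. Length-preserving subdivisions keep an optimal solution optimal, by the triangle inequality. Once all edges are aligned, let $Z_i$ be the volume of the edges along which coordinate $i$ changes.

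**Rounding.** For a threshold $\theta\in(0,1)$, the *ball* of terminal $i$ is $\{u:x_i^u>\theta\}$. Its radius is $1-\theta$. Given an order $\sigma$ of the terminals, assign each node to the first terminal whose ball contains it. A node in no ball goes to the last terminal of $\sigma$. Let $C(\sigma,\theta)$ be the set of edges whose endpoints are assigned to different terminals.

Each algorithm below solves SLP, subdivides the edges that are not aligned, and finds the cheapest $C(\sigma,\theta)$ over all $\theta$ and a certain set of orders. It deletes an original edge if a piece of that edge is cut.

- **CKR** renames the terminals so that $Z_k=\max_iZ_i$, and tries the orders $\langle1,\dots,k-1,k\rangle$ and $\langle k-1,\dots,1,k\rangle$. We take it that no names change if already $Z_1<\dots<Z_k$. The output costs at most $(1.5-1/k)Z^*$ [5, Theorem 8].
- **$A(\Sigma)$** is specified by a nonempty list $\Sigma$ of orders that depends only on $k$. It tries each order in $\Sigma$, its reverse, and every order obtained from one of these by moving one terminal to the end.

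The *performance ratio* is the supremum, over instances with $k$ terminals, of the output cost divided by $MWC$. All our bounds hold whichever optimal solution and subdivision the algorithm computes.

**Stars.** A *star* on a set $U$ of terminals consists of a center $w$, placed at a point supported on $U$, and a path, or *leg*, from each $t\in U$ to $w$. Along the leg from $t$, no coordinate other than $t$ may decrease. All edges of a star have the same cost, its *weight*. An edge between two terminals is a degenerate star.

**Proposition 1.** *If $G$ is a union of stars that share only terminals, then the given placement is optimal for SLP, and $MWC=Z^*$. A star on $U$ of weight $c$ contributes $c(|U|-1)$ to this value.*

**Proof.** In any feasible solution $y$, the leg from $t$ has length at least $1-y^w_t$. So the star has length at least $|U|-1$. The given placement attains this bound, and so does the assignment of all nonterminals of the star to one terminal of $U$. ∎

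**Uniqueness.** A star has many optimal placements. The next lemma forces the one we want.

**Lemma 2.** *Let $x$ be a rational optimal solution for $G$, and let $\eta>0$. One can add new nodes, and new edges of total cost at most $\eta$, so that SLP has a unique optimal solution, and this solution extends $x$.*

**Proof.** Let $q$ be a common denominator of $x$. Add a node for each point $p\in\Delta_k$ whose coordinates are multiples of $1/q$, and extend $x$ by $x^p=p$. Join each old node $u$, including each terminal, to the new node at $x^u$.

For every ordered pair of new nodes $p$ and $p'=p+(e^j-e^i)/q$ with $i\ne j$, add a gadget. It consists of the path $i,p,p'$ and an edge from $p'$ to each terminal other than $i$. Give all new edges the same small positive cost, adding up the costs of parallel edges.

In a feasible solution $y$, the gadget has total length
$$(1-y^p_i)+d(y^p,y^{p'})+\sum_{l\ne i}(1-y_l^{p'})=k-1+\sum_{l\ne i}(y^p_l-y^{p'}_l)^+ .$$
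So $x$ simultaneously minimizes the volume of $G$, of each joining edge, and of each gadget. Every optimal $y$ must do the same. The gadgets of $(p,p')$ and $(p',p)$ then give $y^p_l=y^{p'}_l$ for $l\notin\{i,j\}$.

Two grid points with the same $l$th coordinate are connected by steps that do not involve $l$. Hence $y^p_l=f_l(qp_l)$ for some function $f_l$ on $\{0,\dots,q\}$. Take distinct $i,j,l$ and an integer $0\le a<q$. Compare the two grid points whose coordinates $i,j,l$ are $(a+1,0,q-a-1)/q$ and $(a,1,q-a-1)/q$. Their images have equal coordinate sums, so
$$f_i(a+1)-f_i(a)=f_j(1)-f_j(0).$$
Thus $f_i$ is affine. The joining edges have length zero, and those at the terminals give $f_i(0)=0$ and $f_i(q)=1$. Therefore $y^p=p$ for all $p$, and $y=x$. ∎

Each example below is a union of stars with aligned edges and rational positions. We apply Lemma 2 to it with $\eta$ arbitrarily small. This changes $MWC$ and each $Z_i$ by at most $\eta$. The original edges are not subdivided, and whether they are cut depends only on the positions of their endpoints. It therefore suffices to analyze the stars in their given placement.

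## 3 The Examples

The *tripod* on $(a,b,c)$ is a star of weight 1 with center $(e^a+e^b+e^c)/3$. Each leg has two edges. The middle nodes of the legs from $a$, $b$ and $c$ are, respectively,
$$(2e^a+e^b)/3,\qquad(2e^b+e^a)/3,\qquad(2e^c+e^b)/3 .$$
A tripod contributes 2 to $MWC$. It contributes $4/3$ to each of $Z_a,Z_b,Z_c$, since each of these coordinates changes along four edges of length $1/3$.

**Lemma 3.** *Suppose that $b$ lies between $a$ and $c$ in $\sigma$, and that none of the three is last. Then for every $\theta$, the cut $C(\sigma,\theta)$ contains at least three edges of the tripod.*

**Proof.** If $\theta\ge1/3$, the center lies in no ball. It goes to the last terminal, and all three legs are cut.

Let $\theta<1/3$, and suppose that $a$ precedes $c$. The center goes to $a$, so the leg from $b$ is cut. The three nodes on the leg from $c$ go to $c$, $b$ and $a$, so this leg is cut twice. If $c$ precedes $a$, exchange their roles. ∎

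### 3.1 Four or More Terminals

**Theorem 4.** *For every $k\ge4$, the performance ratio of CKR is exactly $1.5-1/k$, even on instances where SLP has a unique optimal solution.*

**Proof.** Only the lower bound is needed. Arrange $1,\dots,k-1$ in a cycle. For each of the $k-1$ starting positions, take three consecutive terminals and build a tripod on them, listed in increasing order. Each $i<k$ then belongs to three tripods. Also join each $i<k$ to terminal $k$ by an edge of cost $c_i=4/(k-2)+i\varepsilon$, where $\varepsilon>0$.

Put $W=\sum_{i<k}c_i$. We have
$$Z_i=4+\frac4{k-2}+i\varepsilon\quad(i<k),\qquad Z_k=W=4+\frac4{k-2}+\binom k2\varepsilon .$$
So $Z_1<\dots<Z_k$, and no names change. Both orders of CKR satisfy the hypothesis of Lemma 3 for every tripod. Hence every cut tried costs at least $3(k-1)+W$, whereas $MWC=2(k-1)+W$. As $\varepsilon\to0$, $W$ tends to $4(k-1)/(k-2)$, and the quotient tends to
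$$\frac{3(k-2)+4}{2(k-2)+4}=1.5-\frac1k.\qquad∎$$

The proof covers every outcome of the rounding, so it applies to the randomized algorithm of [5] with probability one.

### 3.2 More Orders

We use the Erdős–Szekeres theorem [9]: any sequence of $n$ distinct numbers has a monotone subsequence of length at least $\sqrt n$.

**Theorem 5.** *If $\Sigma$ has $N\le\log\log k$ orders, then the performance ratio of $A(\Sigma)$ is at least $1.5-3/k$.*

**Proof.** Take any set of more than $\sqrt k\ge2^{2^{N-1}}$ terminals, and list it according to the first order. Apply the Erdős–Szekeres theorem once for each of the other $N-1$ orders. More than two terminals survive. So the set contains a triple $(a,b,c)$ with $b$ between $a$ and $c$ in every order of $\Sigma$.

Greedily choose $m\ge(k-\sqrt k)/3\ge k/6$ disjoint triples of this kind. (Here $k\ge4$, since $N\ge1$.) Build a tripod on each, so that $MWC=2m$. In any order that $A(\Sigma)$ tries, at most one tripod contains the last terminal. That tripod loses at least two edges, and by Lemma 3 each of the others loses at least three. The ratio is at least $(3m-1)/(2m)\ge1.5-3/k$. ∎

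**Theorem 6.** *For every $k\ge5$ and $\varepsilon>0$, there is an instance with a unique optimal solution to SLP on which, for all $\sigma$ and $\theta$, the multiway cut obtained from $C(\sigma,\theta)$ costs at least*
$$\left(\tfrac{180}{131}\left(1-\tfrac4k\right)-\varepsilon\right)MWC.$$

**Proof.** For $t\in U$, the *standard leg* goes from $e^t$ to the barycenter of $U$ in $|U|-1$ steps. Each step moves mass $1/|U|$ from $t$ to a new member of $U$. For every ordered tuple $(t_1,t_2,t_3,t_4)$ of distinct terminals, build the following three stars, taking new members in the order of the tuple.

- Star I has weight 16, and standard legs on $\{t_1,t_2,t_3\}$.
- Star II has weight 27, and standard legs on $\{t_1,t_2,t_3,t_4\}$.
- Star III has weight 6. It is a copy of Star I with a fourth leg, from $t_4$. This leg first follows the standard leg to the barycenter of all four terminals. It then makes three steps, moving mass $1/12$ from $t_4$ to each of $t_1,t_2,t_3$.

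Each tuple contributes $16\cdot2+27\cdot3+6\cdot3=131$ to $MWC$.

Fix $\sigma$ and $\theta$. Choose a tuple uniformly among those that avoid the last terminal of $\sigma$. The relative order of its members under $\sigma$ is uniform. Hence, if the endpoints of an edge lie in the sets of balls $S$ and $S\cup\{l\}$, where $l\notin S$, the edge is cut with probability $1/(|S|+1)$.

In particular, when $\theta<1/|U|$, a standard leg is cut $\frac12+\dots+\frac1{|U|}$ times in expectation. When a center lies in no ball, all legs of its star are cut.

It remains to consider the fourth leg of Star III for $\theta<1/3$. If $\theta\ge1/4$, it leaves the ball of $t_4$ and then enters three balls one at a time, for $1+1+\frac12+\frac13=\frac{17}6$ expected cuts. If $\theta<1/4$, it enters three more balls and then leaves that of $t_4$, for $\frac12+\frac13+\frac14+\frac14=\frac43$.

The expected numbers of cut edges are therefore at least the following.

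| | Star I | Star II | Star III | weighted sum |
|---|---|---|---|---|
| $\theta\ge1/3$ | $3$ | $4$ | $4$ | $180$ |
| $1/4\le\theta<1/3$ | $5/2$ | $4$ | $16/3$ | $180$ |
| $\theta<1/4$ | $5/2$ | $13/3$ | $23/6$ | $180$ |

A fraction $1-4/k$ of the tuples avoid the last terminal, and the theorem follows. ∎

### 3.3 Three Terminals

When $k=3$ we write $(a,b)$ for the point $(a,b,1-a-b)$.

**Theorem 7.** *For $k=3$, the performance ratio of CKR is at least $8/7$.*

**Proof.** Let $p>q\ge0$ with $p+q\le1$, and put $m=(p+q)/2$. Consider the star of weight 1 with center $(p,q)$ and legs
$$(1,0),\,(p+q,0),\,(p,q);\qquad(0,1),\,(0,p+q),\,(m,m),\,(p,q);\qquad(0,0),\,(p,0),\,(p,q).$$
Suppose that terminal 3 is last. The star always loses at least two edges, and in two cases it loses at least three.

- If $m\le\theta<p$, the center goes to 1 and $(m,m)$ goes to 3. The second leg is cut twice, and the third is cut.
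- If $\theta<q$ and 2 precedes 1, the center goes to 2 and the node $(p,0)$ goes to 1. The third leg is cut twice, and the first is cut.

Pair the star with its mirror image under the exchange of terminals 1 and 2. In either order, the pair loses at least four edges. It loses at least six if $m\le\theta<p$, and at least five if $\theta<q$.

Take such pairs for $(p,q)=(\frac12,\frac1{10})$, $(\frac3{10},\frac1{10})$ and $(\frac15,0)$. Their intervals $[m,p)$ cover $[\frac1{10},\frac12)$, and two of the pairs have $q=\frac1{10}$. Add the path $(1,0),(\frac12,\frac12),(0,1)$ with weight 2, which is cut twice if $\theta\ge\frac12$. Then $MWC=14$, while every cut with terminal 3 last costs at least 16.

Finally, the $12$-edges have volume $2(0.6+0.4+0.2)+2=4.4$. By symmetry, $Z_3=9.6$ and $Z_1=Z_2=9.2$. So CKR does place terminal 3 last. ∎

## 4 The Upper Bounds

Each bound in this section rests on a perturbation of the optimal solution $x$. Since the perturbation cannot reduce the volume, it restricts where the edges can lie.

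If $Z^*=0$, every cut tried has cost zero. Otherwise scale the costs so that $Z^*=1$. Edges of length zero are never cut, and they keep length zero under all our perturbations, so we ignore them. Subdivide further, so that in the interior of an edge neither moving coordinate equals any other coordinate. This can only increase the cost of each $C(\sigma,\theta)$.

For an edge $e$, let $i$ denote its larger moving coordinate and $j$ its smaller one. For $l\in\{i,j\}$, let $I_l$ be the open interval swept by coordinate $l$. Let $S_l$ consist of $l$ and the coordinates that exceed it in the interior of $e$. The intervals $I_i$ and $I_j$ are disjoint and have length $d(e)$.

Call $\theta$ *generic* if it is not a coordinate of any node. For generic $\theta\in I_l$, the endpoints of $e$ lie in the sets of balls $S_l\setminus\{l\}$ and $S_l$. For all other generic $\theta$, they lie in the same balls.

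Given a distribution on orders, let $\pi(l,S)$ be the probability that $l$ comes first among $S$. For generic $\theta$, the expected cost of $C(\sigma,\theta)$ is then at most
$$f(\theta)=\sum_ec(e)\sum_{l\in\{i,j\}:\ \theta\in I_l}\pi(l,S_l).\tag{1}$$
In Sections 4.1 and 4.2 the distribution is invariant under reversal, so $\pi(l,S)\le\frac12$ whenever $|S|\ge2$.

### 4.1 A Random Order

Let $R$ be the set of edges with $|S_j|\ge3$. Along every other edge, the moving coordinates are the two largest. For $z\in\Delta_k$, let $h(z)$ be 1 minus the sum of the two largest coordinates of $z$. The function $h$ is affine along each edge. Let $h(e)$ be its maximum on $e$.

**Lemma 8.** $\sum_ec(e)d(e)h(e)\le\mathrm{vol}(R)$.

**Proof.** Write $h^u=h(x^u)$ and put $y^u=(1-h^u)x^u+h^ue^1$. This solution is feasible, because $h$ vanishes at the terminals. If $e=uv$ and $h^u\le h^v$, then
$$y^u-y^v=(1-h^v)(x^u-x^v)+(h^v-h^u)(x^u-e^1).$$
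So the new length of $e$ is at most $(1-h(e))d(e)+h^v-h^u$. The difference $h^v-h^u$ is zero for $e\notin R$, and at most $d(e)$ for $e\in R$. Multiply by $c(e)$, sum, and use the optimality of $x$. ∎

We weight the thresholds by $w(\theta)=\max\{96-16\theta,\ 92-8\theta\}$. Thus $w\le96$ and $\int_0^1w=89$. If $a\ge b$ are the two largest coordinates of $z$, then
$$w(a)+\tfrac12w(b)\le132+12h(z),\tag{2}$$
$$w(a)\le88+12h(z).\tag{3}$$
Indeed, $b\le\frac12$. If $a\le\frac12$, the slack in (2) is $4(a-b)$, and the slack in (3) is $4+4a-12b\ge4-8b\ge0$. If $a\ge\frac12$, the slacks are $4(1-a-b)$ and $8-4a-12b\ge4-8b\ge0$.

**Theorem 9.** *Let $x$ be any optimal solution to SLP. If $\sigma$ is uniformly random and $\theta$ is drawn independently with density $w/89$, then the expected cost of $C(\sigma,\theta)$ is at most $\frac{132}{89}Z^*$.*

**Proof.** By (1), an edge contributes to $\int wf$ its cost times the integral, along the edge, of
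$$w(z_i)\,\pi(i,S_i)+w(z_j)\,\pi(j,S_j).\tag{4}$$
For $e\notin R$, this is at most $132+12h(e)$ by (2).

For $e\in R$, the second term is at most $96/3=32$. The first term is at most $88+12h(e)$ by (3) if $S_i=\{i\}$, and at most 48 otherwise. So (4) is at most $120+12h(e)$. Lemma 8 now gives
$$\int_0^1wf\le132+12\sum_ec(e)d(e)h(e)-12\,\mathrm{vol}(R)\le132.\qquad∎$$

For any distribution invariant under reversal, (4) is still at most $132+12h(e)$ outside $R$, and it is at most $144$ on $R$. Lemma 8 then gives
$$\int_0^1wf\le132+24\,\mathrm{vol}(R).\tag{5}$$

### 4.2 Derandomization

Name the terminals by distinct binary strings of length $L=\lceil\log k\rceil$. If $|S|\ge2$, the first position at which the names in $S$ do not all agree splits $S$ into two parts. Call $j$ *detached* in $S$ if one of these parts is $\{j\}$. A set of size at least three has at most one detached element. Let $H$ denote the binary entropy function.

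**Lemma 10.** *For $0<\gamma<\frac12$, there is a list of $N=\lceil(1+\log L)/(1-H(\gamma))\rceil$ orders with the following property. Choose one of them uniformly, and reverse it with probability $\frac12$. For $|S|\ge2$ and $j\in S$, we have $\pi(j,S)=\frac12$ if $j$ is detached in $S$, and $\pi(j,S)\le(1-\gamma)/2$ otherwise.*

**Proof.** Choose words $g_1,\dots,g_L\in\{0,1\}^N$ whose pairwise Hamming distances lie between $\gamma N$ and $(1-\gamma)N$. The Gilbert–Varshamov greedy argument provides them: each chosen word excludes at most $2\cdot2^{H(\gamma)N}\le2^N/L$ words.

The $n$th order sorts the names lexicographically, after adding the mask $(g_1(n),\dots,g_L(n))$ modulo 2. Complementing the mask reverses the order. In the resulting random mask each bit is uniform, and any two bits take prescribed values with probability at most $(1-\gamma)/2$.

For $j$ to be first in $S$, its part must come first, and this prescribes one bit. If $j$ is detached, nothing more is needed. Otherwise its part splits at a later position, which prescribes a second bit. ∎

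Let $R_1$ consist of the edges in $R$ for which $S_i=\{i\}$ and $j$ is detached in $S_j$. Let $R_2=R\setminus R_1$. The orders of Lemma 10 improve on the factor $1.5$ for edges of $R_2$, but not for those of $R_1$. The next lemma shows that in an optimal solution, the latter edges must be accompanied by the former.

**Lemma 11.** *For every generic $\theta$,*
$$\sum_{e\in R_1:\ \theta\in I_j}c(e)\ \le\ \theta^{-2}\sum_{e\in R_2:\ \theta\in I_i\cup I_j}c(e).$$

**Proof.** Define vectors $D(S)\in\mathbb R^k$ recursively. If $|S|\ge3$ and $S$ has a detached element $j$, put
$$D(S)=D(S\setminus\{j\})+\sum_{l\in S\setminus\{j\}}(e^l-e^j).$$
Otherwise put $D(S)=0$. By induction, $D(S)$ is supported on $S$, has coordinate sum zero, and satisfies $\|D(S)\|_1\le|S|^2$.

Move each node by $\eta D(S)$, where $S$ is the set of balls containing it. For small $\eta>0$ the result is feasible. The length of an edge can change only if $\theta\in I_l$ for a moving coordinate $l$ with $|S_l|\ge3$. Every such edge occurs in one of the two sums.

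For an edge in the left sum, the difference between its endpoints becomes
$$d(e)(e^j-e^i)+\eta\sum_{l\in S_j\setminus\{j\}}(e^l-e^j).$$
For small $\eta$, its only negative coordinate is the $i$th, which equals $-d(e)+\eta$. So the edge shrinks by exactly $\eta$.

A node lies in at most $1/\theta$ balls, so an edge in the right sum grows by at most $\eta\theta^{-2}$. The optimality of $x$ gives the inequality. ∎

**Theorem 12.** *For every $\varepsilon\in(0,1]$ there is a $\delta>0$ such that, for every $k$, some list $\Sigma$ of at most $(1+\varepsilon)\log\log k+O(1)$ orders makes the output of $A(\Sigma)$ cost at most $(1.5-\delta)Z^*$.*

**Proof.** Choose $\gamma\in(0,\frac12)$ with $1/(1-H(\gamma))\le1+\varepsilon$, and take the list of Lemma 10. Put $\delta=10^{-7}\gamma$ and $\tau=1/100$. Suppose that the output costs more than $1.5-\delta$. Then $f(\theta)>1.5-\delta$ for all generic $\theta$.

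The sum $\pi(i,S_i)+\pi(j,S_j)$ is at most $1.5$ on every edge. On $R_2$ it is at most $1.5-\gamma/2$, because either $|S_i|\ge2$ or $j$ is not detached. Hence $\int_0^1f\le1.5-\frac\gamma2\mathrm{vol}(R_2)$, and it follows that
$$\mathrm{vol}(R_2)\le2\delta/\gamma,\qquad\int_0^\tau f\le1.5-(1-\tau)(1.5-\delta)\le1.5\tau+\delta.$$

We split $\mathrm{vol}(R_1)=\sum_{e\in R_1}c(e)|I_j|$ at level $\tau$. Since $\pi(j,S_j)=\frac12$ on $R_1$, the parts of the intervals $I_j$ below $\tau$ contribute at most $2\int_0^\tau f$. Integrating Lemma 11 shows that the parts above $\tau$ contribute at most $2\tau^{-2}\mathrm{vol}(R_2)$. Therefore
$$\mathrm{vol}(R)\le3\tau+2\delta+(1+2\tau^{-2})\cdot2\delta/\gamma<0.04 .$$
Now (5) gives $\int wf<133$. But $\int wf\ge89(1.5-\delta)>133$, a contradiction. ∎

### 4.3 Three Terminals

**Theorem 13.** *For $k=3$, the output of CKR costs at most $\left(\frac76-\frac1{415}\right)Z^*$.*

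**Proof.** Put
$$\psi(\theta)=\min\Big\{1,\frac1{64\theta}\Big\},\qquad\Psi(t)=\int_0^t\psi,\qquad M=1+\Psi(1),\qquad\alpha=\Psi(1)-\Psi(\tfrac12).$$
Then $64M=65+\ln64$ and $64\alpha=\ln2$. Choose one of the two orders uniformly, and choose $\theta$ with density $(1+\psi)/M$.

Use the coordinates $(a,b)$ of Section 3.3. Each edge lies in the half $a\ge b$ of the triangle or in its mirror image. We work in the first half, and extend all definitions by exchanging terminals 1 and 2.

For generic $\theta$, an edge in this half is cut only if $a$ sweeps past $\theta$, or if $b$ sweeps past $\theta$ and 2 precedes 1. Let $\kappa(e)$ be the integral along $e$ of

- $1+\psi(a)$, for a $13$-edge;
- $(1+\psi(b))/2$, for a $23$-edge;
- $1+\psi(a)+\psi(b)/2$, for a $12$-edge.

Then $M$ times the probability of cutting $e$ is at most $\kappa(e)$, plus $d(e)/2$ if $e$ is a $12$-edge. Since $Z_3$ is the largest of three numbers with sum 2, the $12$-edges have volume $1-Z_3\le\frac13$. So the output costs at most
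$$\frac1M\Big(\sum_ec(e)\kappa(e)+\frac16\Big).\tag{6}$$

We claim that $\sum_ec(e)\kappa(e)\le\beta$, where $\beta=M+\alpha$. For $a\ge b$ and $m=(a+b)/2$, define
$$Q_1=a+2\Psi(a)-\tfrac12\Psi(b)-\Psi(m),\qquad Q_2=b+\tfrac12\Psi(b)+\Psi(m)-\Psi(a).$$
On the side $a+b=1$, modify these by adding $\Psi(1)-\Psi(a)$ to $Q_1$ and $\alpha$ to $Q_2$. Put $Q_3=\beta-Q_1-Q_2$. We have $Q_1=Q_2$ when $a=b$, so the extension to the other half is consistent. At each terminal $t$ we have $Q=\beta e^t$.

We check that along every edge, each of the two moving coordinates of $x$ is matched by a change of at least $\kappa(e)$, in the same direction, in the corresponding coordinate of $Q$.

- Traverse a $13$-edge with $a$ increasing. Then $Q_3$ falls at rate $1+\psi(a)$. Also $Q_1$ rises at rate $1+2\psi(a)-\psi(m)/2$. This is at least $1+\psi(a)$, because $a\le2m$ implies $\psi(a)\ge\psi(m)/2$.
- Traverse a $23$-edge with $b$ increasing. Then $Q_3$ falls at rate 1, and $Q_2$ rises at rate at least 1. These rates suffice, because $\psi\le1$.
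- Traverse a $12$-edge with $a$ increasing. Then $m$ is constant, and $Q_2$ falls at rate $1+\psi(a)+\psi(b)/2$. On the side $a+b=1$, $Q_1$ rises at the same rate. Elsewhere it rises faster.

In the first two cases only the final point can lie on the side $a+b=1$. The added terms are nonnegative, so they only help.

Now put $y^u=x^u+\eta(\beta x^u-Q(x^u))$ for small $\eta>0$. The terminals do not move. For a vector in $\mathbb R^3$ with coordinate sum zero, half the $L_1$ norm equals the largest absolute coordinate. For the new difference between the endpoints of an edge, and for small $\eta$, this maximum is attained at a moving coordinate. Hence $e$ has new length at most $(1+\eta\beta)d(e)-\eta\kappa(e)$.

The points $y^u$ lie in the plane of $\Delta_3$, though possibly outside the triangle. Repeated reflection of $\Delta_3$ in its sides tiles this plane. These reflections, such as $(z_1,z_2,z_3)\mapsto(1-z_2,1-z_1,-z_3)$, preserve $d$. Folding the plane onto $\Delta_3$ therefore makes $y$ feasible and lengthens no edge. Optimality gives $1\le1+\eta\beta-\eta\sum_ec(e)\kappa(e)$, which is the claim.

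By (6), the output costs at most
$$1+\frac{\alpha+1/6}M=\frac76-\frac1{390+6\ln64}<\frac76-\frac1{415}.\qquad∎$$

## 5 Concluding Remarks

Two exact values remain open. For three terminals, we have only placed the ratio of CKR between $1.142$ and $1.165$. For the best order and common radius, we have only placed the worst ratio over all $k$ between $180/131$ and $132/89$. We have not tried to optimize the very small $\delta$ of Theorem 12.

Our examples concern the rounding procedure alone. Their integrality ratio is arbitrarily close to 1, and reoptimizing each star separately would repair the cuts found. We do not know the ratio of CKR followed by such local improvement.

Lemmas 8 and 11 hold for every optimal solution, however it is rounded. Theorem 9 shows that inequalities of this kind can give a better guarantee than an edge-by-edge analysis allows. It would be interesting to know whether they also improve the guarantees of [14, 2].
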